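# The Exact Value of a Control Channel for Dynamic Spectrum Access under Rare Global Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—When primary traffic changes, secondary users (SUs) must notice the change and reassign their channels. We determine how much a control channel helps them to do so. There are $K$ Bernoulli channels and $M$ synchronized, indexed SUs, with $2\le M<K$. At a known rate $1/\tau$, all idle probabilities are redrawn independently from a continuous positive density. For fixed $K$ and $M$ and $\tau\to\infty$, we show that the optimal long-run regret per segment is of order $\ln^2\tau$, and we find its exact constant under a budget of $\tau^\theta$ control messages per segment. For $M\ge3$, SUs that rely only on ACK/NACK feedback attain the constant of a central controller that is told the change times. For $M=2$, the constant contains an additional detection term. This term is proportional to an explicit function of $\theta$, which equals $4$ without a control channel and decreases to its centralized value $\pi$ at $\theta=1/2$. Hence $\sqrt\tau$ messages per segment suffice for two SUs to match a central controller to leading order, and no smaller power of $\tau$ does.**

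***Index Terms*—Change detection, control channel, dynamic spectrum access, multi-player bandit, non-stationary environment.**

## I. Introduction

In dynamic spectrum access (DSA), secondary users (SUs) transmit on licensed channels that they find idle. Each SU senses one channel per slot, so the group has to learn which channels are best while avoiding collisions. When the primary traffic changes, the group must also discover that what it has learned is out of date.

Ye, Wang and Wang [1] address this problem by combining Thompson sampling, change detection and a distributed rule for avoiding collisions. Their experiments redraw all idle probabilities in each segment and compare distributed SUs with a centrally controlled scheme, whose drawback is its signaling cost. Their regret analysis covers one SU. This leaves a basic question open: what do several SUs necessarily lose by having no controller, and how much signaling recovers the loss?

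In this paper, we answer the question for the memoryless version of that experiment, in which segment lengths are geometric with known mean $\tau$. We fix $2\le M<K$ and a continuous positive density for the idle probabilities, and let $\tau\to\infty$. The contributions are as follows.

- We find the optimal regret per segment, including its leading constant. It is of order $\ln^2\tau$, whereas general guarantees for changes of arbitrary size give order $\sqrt\tau$.
- For $M\ge3$, we give a policy without control messages whose constant equals that of a controller that is told the change times.
- For $M=2$, we prove that decentralization strictly increases the constant, although the SUs may communicate through collisions. In stationary environments it does not [11].
- For $M=2$, we determine the whole tradeoff between the regret constant and the exponent of the signaling budget. The critical budget is $\tau^{1/2}$ messages per segment.

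Section II reviews earlier work. Section III gives the model and the main theorem. Section IV presents and analyzes the policy, and Section V proves the matching lower bound. Section VI evaluates the constants, and Section VII concludes.

## II. Related Work

For one player facing $V$ segments in $T$ slots, regret $\tilde O(\sqrt{VT})$ is obtained in [3], and in [4] without knowledge of $V$. In [5], a Bayesian analysis gives the same order. In [2], the global switching model used here is studied experimentally. In [6] and [7], global changes are exploited to avoid forced exploration, but the bounds that do not depend on the sizes of the changes remain of square-root order. In [13], the exact $\ln^2T$ Bayes regret of a stationary single-player bandit is found. Our constant $A$ is its multiple-play counterpart.

For several players, regret $O(T^{(1+\nu)/2}\ln T)$ is obtained in [8] when there are $O(T^\nu)$ changes. In [9], square-root regret is obtained for adversarial rewards without collision information. In [10], collisions are used as messages. In [11], a leader that explores for its followers attains the centralized asymptotic regret in a stationary environment. We borrow both devices. In [12], decentralization is shown to be costly when collisions cannot be observed.

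In decentralized quickest detection, the cost of limited sensor messages is studied in [14], and fusion of local alarms in [15]. In [16], sensors report only informative observations. In our problem the change may be arbitrarily small, and both observations and signals are paid for in regret.

Three further tools come from elsewhere: oversampling the empirically best arm [17], calibrating a test separately at each scale [18], and the rectangle property of communication protocols [19].

## III. System Model

There are $K$ channels and $M$ SUs, with $2\le M<K$. The SUs share a clock and know $K$, $M$, $\tau$ and their own indices. In slot $t$, SU $m$ senses a channel $a_{m,t}$ and observes its state without error. If the channel is idle, the SU transmits. It then receives an ACK if it is alone on the channel and a NACK otherwise. Let $\zeta_m(t)$ indicate that no other SU chose $a_{m,t}$.

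### A. Non-Stationary Environment

Let $f$ be a continuous, strictly positive density on $[0,1]$, with distribution function $F$. The *prior* is the law of $K$ independent draws from $f$. The vector $p(1)$ of idle probabilities is drawn from the prior. Before each later slot, independently with probability $1/\tau$, a *change* replaces the vector by a new draw. The slots from one change to the next form a *segment*. Given the vectors, all channel states are independent, and channel $k$ is idle in slot $t$ with probability $p_k(t)$.

Write $p_{(1)}\ge\dots\ge p_{(K)}$ for the ordered coordinates, and put

$$\Delta=p_{(M)}-p_{(M+1)},\qquad \sigma(x)=\sqrt{x(1-x)},\qquad L=\ln\tau .$$

### B. Problem Formulation

At the start of a slot, before channels are chosen, the SUs may simultaneously broadcast messages on an error-free control channel. Messages have arbitrary length, and silence is free. Shared randomness is allowed.

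For $\theta\in[0,\infty]$, a policy is *$\theta$-admissible* if it sends at most $T\tau^{\theta-1}$ messages in expectation during $T$ slots. Policies without a control channel are $0$-admissible. The case $\theta=\infty$ imposes no limit and is equivalent to a central controller.

The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\sum_{i=1}^Mp_{(i)}(t)-\sum_{m=1}^Mp_{a_{m,t}}(t)\zeta_m(t)\Big].\tag{1}$$

Let $R^*_\theta(T)$ be its infimum over $\theta$-admissible policies. We study the regret per segment, $\tau R^*_\theta(T)/T$. Dividing it by $M\tau$ gives the loss in successful transmission ratio relative to the oracle of [1].

### C. Optimal Regret

Define

$$\chi(x)=\frac{K!\,f(x)^2F(x)^{K-M-1}(1-F(x))^{M-1}}{(M-1)!\,(K-M-1)!},\qquad A=\frac12\int_0^1\sigma(x)^2\chi(x)\,dx.$$

For $M=2$ and a pair $S$ of channels, let $G_S(p)=p_{(1)}+p_{(2)}-\sum_{k\in S}p_k$. Let $g(x,y)$ be the prior mean of $G_{\{1,2\}}(p)$ given $(p_1,p_2)=(x,y)$. Put

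$$\Phi(x,y)=\sigma(x)\sigma(y)f(x)f(y)g(x,y),\qquad B=\mathbb E\,\Phi(p_{(1)},p_{(2)})>0.$$

Finally, consider the union of a disc and a square,

$$\Omega_\theta(w)=\{z\in\mathbb R^2:z_1^2+z_2^2\le w\}\cup\{z:\max(z_1^2,z_2^2)\le w-\theta\},$$

and set $c(\theta)=2\int_0^1|\Omega_\theta(w)|\,dw$, where $|\Omega|$ denotes area. The area is $\pi w$ for $0\le w\le2\theta$. For larger $w$ it is $4(w-\theta)-4\sqrt{\theta(w-\theta)}+4w\arcsin\sqrt{\theta/w}$. Integration gives

$$c(\theta)=\begin{cases}4\arcsin\sqrt\theta+4(1-2\theta)\big(1-\sqrt{\theta(1-\theta)}\big),&\theta\le1/2,\\ \pi,&\theta\ge1/2.\end{cases}\tag{2}$$

The square protrudes from the disc exactly when $w>2\theta$. Thus $c$ decreases strictly from $4$ to $\pi$ on $[0,1/2]$.

**Theorem 1:** *Fix $2\le M<K$, $f$ and $\theta\in[0,\infty]$. As $\tau\to\infty$, both $\liminf_{T\to\infty}\tau R^*_\theta(T)/T$ and $\limsup_{T\to\infty}\tau R^*_\theta(T)/T$ equal $(\gamma+o(1))\ln^2\tau$, where*

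$$\gamma=\begin{cases}A+c(\theta)B,&M=2,\\ A,&M\ge3.\end{cases}\tag{3}$$

Theorem 1 follows from Theorems 2 and 3 below. Throughout, $\tau$ is sufficiently large, and $C$ denotes constants independent of $\tau$ and $T$.

We record two facts about the prior. Let $\delta_j$ be the length of the shortest interval containing $j$ coordinates of $p$. Then

$$\mathbb P[\delta_2\le u]\le Cu,\qquad\mathbb P[\delta_3\le u]\le Cu^2.\tag{4}$$

Also, the joint density of $(p_{(M+1)},\Delta)$ is continuous on its domain and equals $\chi(x)$ at $(x,0)$. Since $\int_{\tau^{-1/2}}^1\ln(\tau u^2)\,du/u=L^2/4$,

$$\mathbb E\Big[\frac{2\sigma(p_{(M+1)})^2\ln(\tau\Delta^2)}{\Delta};\ \Delta\ge\tau^{-1/2}\Big]=(A+o(1))L^2.\tag{5}$$

Values of $\Delta$ outside $[L/\sqrt\tau,1/L]$ contribute $O(L\ln L)$. In particular, (5) also holds with $\sigma(p_{(M)})$.

## IV. Audited Change Detection for Multiple SUs

This section presents the audited change detection (ACD) policy. It does not use $f$ or $T$.

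### A. Challenges

- **Small Changes:** A redraw can leave all occupied channels almost unchanged while improving another channel. The probability that it is still unnoticed after $d$ slots is roughly $d^{-M/2}$. For $M=2$, every time scale therefore contributes to the leading constant.
- **Unreliable Signaling:** A collision is visible only on an idle channel, and the idle probabilities may change during a message or during learning.

We use the parameters

$$\kappa=L^{-1/100},\qquad H=\lceil\tau/\kappa\rceil,\qquad Q=K+3,\qquad W=Q\lceil\tau/\sqrt L\rceil,\qquad N_0=QK\lceil L\rceil.$$

Note that $e^{-1/\kappa}$ is eventually smaller than any fixed power of $1/L$. The *scales* are the integers $\lceil4L\kappa^{-4}(1+\kappa)^j\rceil\le\tau$ with $j\ge0$. There are $O(L/\kappa)$ of them, and the smallest is denoted by $n_1$. For a scale $n$, put

$$n^+=\lceil n/\kappa^4\rceil,\qquad h_n=\ln(\tau/n)+\kappa^{-3},\qquad b_n=\sqrt{2h_n/n}\le\kappa^2.$$

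### B. Change Detection Technique

We compare a short average $x$ with a long average $y$ through

$$D(x,y)=\frac{x-y}{(1+\sqrt\kappa)(\sigma(y)+\kappa)},$$

applied coordinatewise to vectors.

A *detector* reads successive samples of one channel. For each scale $n$, its reference $y$ is the mean of the first $n^+$ samples. After those samples, it starts a window of length $n$ every $\lceil\kappa n\rceil$ samples. It *fires* when a window mean $x$ satisfies $|D(x,y)|>b_n$.

**Lemma 1:** *Let $x$ and $y$ be the mean vectors of $n$ and $n^+$ samples from one or two independent channels with idle probabilities $u$. If $h\ge1$ and $b=\sqrt{2h/n}\le\kappa^2$, then $\mathbb P[\|D(x,y)\|_2>b]\le C\kappa^{-1}e^{-h}$, uniformly in $u$.*

*Proof:* By Hoeffding's inequality, $|y_k-u_k|\le\kappa^2b$ except with probability $2e^{-4h}$. In that case $|\sigma(y_k)-\sigma(u_k)|\le|y_k-u_k|^{1/2}\le\kappa^2$.

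For a unit vector $v$ and a state vector $s$, the variable $\sum_kv_k(s_k-u_k)/(\sigma(u_k)+\kappa)$ has variance at most $1$ and modulus at most $2/\kappa$. By Bernstein's inequality, its average over $n$ samples exceeds $b+b^2/\kappa\le(1+\kappa)b$ with probability at most $e^{-h}$. Take a union bound over a $\kappa$-net of $O(1/\kappa)$ directions. Outside all these events,

$$\|D(x,y)\|_2\le\frac{1+O(\kappa)}{1+\sqrt\kappa}\,b<b.\qquad∎$$

**Lemma 2:** *Let $u$ consist of $J\in\{1,2\}$ independent draws from $f$, and let $x$ be the mean of $n$ samples with idle probabilities $u$. For continuous $\varphi$, uniformly over $v\in\{0,1/n,\dots,1\}^J$ as $n\to\infty$,*

$$\mathbb E[\varphi(u);x=v]=(n+1)^{-J}\Big(\varphi(v)\prod_kf(v_k)+o(1)\Big).$$

*In particular, $\mathbb P[|x_k-y|\le\epsilon]\le C(\epsilon+1/n)$ for every fixed $y$.*

*Proof:* The function $(n+1)\binom niu^i(1-u)^{n-i}$ is a beta density. Its mean is within $1/n$ of $i/n$, and its variance is at most $1/n$. The claim follows from uniform continuity. ∎

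### C. Collision Based Signaling

SU 1 is the *leader*, and the others are *followers*. The followers have distinct *home* channels known to the leader. Initially the home of SU $m$ is channel $m$. Slots cycle through $Q$ types: *move to $k$* for each channel $k$, *start*, *alarm* and *probe*.

A follower raises a *flag* when its detector fires. A flagged follower senses a uniformly random channel in alarm slots. In all other cases, a follower senses its home.

To give an order, the leader senses the follower's home in slots of the corresponding type until both receive a NACK. In the intervening slots it uses a channel that is not a home.

- The order *move to $k$* sets the home to $k$, turns off the detector and lowers the flag. It is used only when $k$ is not the home of another follower.
- The order *start* starts a new detector on the home channel.

Followers ignore NACKs in alarm and probe slots. Apart from orders, the leader visits homes only in probe slots. Orders are therefore never misread, whatever the idle probabilities do. Likewise, a NACK at the leader in an alarm slot always comes from a flagged follower.

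### D. Channel Access

The leader divides time into *epochs*. Within an epoch, the first $N_0$ slots of every period of $W$ slots form an *audit*. During an audit the leader suspends its other tasks and senses each channel $\lceil L\rceil$ times in the probe slots, in a fixed order. An audit *fails* if some channel's average differs by more than $L^{-2/5}$ from its average in the first audit of the epoch. Slots outside audits are called *working slots*.

**Algorithm 1: One epoch of ACD, executed by the leader in working slots**

1. *Placement.* Order each follower to move to its current home. Let $\mathcal C$ contain all channels. For rounds $j=1,2,\dots$:
   - For each $k\in\mathcal C$, move the followers to the $M-1$ channels of $\mathcal C\setminus\{k\}$ with the highest estimates from round $j-1$ (any such channels if $j=1$). Then sense $k$ for $\lceil2L4^j\rceil$ slots to obtain a new estimate $\hat p_k$.
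   - Rank the new estimates within $\mathcal C$. If $\hat p_{(M-1)}-\hat p_{(M+1)}>2^{1-j}$, move the followers to the $M-1$ highest, order each to start, and go to Stage 2.
   - Otherwise, remove every $k$ with $\hat p_k<\hat p_{(M)}-2^{1-j}$. At least $M+1$ channels remain.
2. *Selection.* Activate the channels that are not homes. While more than one is active, take the next scale $n$ in increasing order:
   - Bring the number of *short* samples of every active channel $k$ in this stage up to $n$. Let $x_k$ be their mean.
   - Take $n^+$ separate *long* samples of a channel $i$ maximizing $x_i$. Let $y$ be their mean.
   - Deactivate every $k\ne i$ with $D(x_k,y)<-b_n$.
3. *Monitoring.* Stay on the remaining channel and start a detector.

The leader begins a new epoch as soon as its detector fires, an audit fails, it receives a NACK in an alarm slot after Stage 1, or $H$ slots have elapsed.

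### E. Use of the Control Channel

Messages are sent only if $M=2$ and $\theta>0$. By (2), we may assume $\theta\le1/2$. Define

$$h'_n=\max\{\ln(\tau^{1-\theta}/n),0\}+\kappa^{-3},\qquad b'_n=\sqrt{2h'_n/n}.$$

The leader announces the start of Stage 3, together with the age of the epoch. Both SUs then form additional references and windows as in Section IV-B, using the same working slots.

A window is *suspicious* if either SU finds $|D|>b'_n$. The follower reports its two averages for each suspicious window, on request if only the leader found it suspicious. This takes at most two messages and two slots.

The leader also ends the epoch if a suspicious window has $\|D(x,y)\|_2>b_n$, or if it has counted $\tau^\theta/8$ suspicious windows. It announces the end of every epoch. An epoch thus uses at most $\tau^\theta/2$ messages, each of $O(\ln\tau)$ bits.

### F. Regret Analysis

**Theorem 2:** *Under the assumptions of Theorem 1, for all large $\tau$, ACD is $\theta$-admissible for all large $T$, and*

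$$\limsup_{T\to\infty}\tau R(T)/T\le(\gamma+o(1))L^2.$$

*It sends no messages if $M\ge3$ or $\theta=0$.*

*Proof of Theorem 2:* We first reduce the problem to one epoch, whose slots are numbered from $1$. Let $p$ be its initial vector. Its *ideal run* lasts $H$ slots, has no change, and ignores all reasons for ending and all firings of detectors started in this epoch.

In the ideal run, a detector examines $O(H/(\kappa n))$ windows of scale $n$. By Lemma 1, the probability that any of them causes a firing is $O(L\kappa^{-4}e^{-\kappa^{-3}})$. The same bound holds for the joint test. Likewise, the expected number of suspicious windows is $o(\tau^\theta)$, so their limit is reached with probability $o(1)$. Each of the at most $L$ audits fails with probability at most $2Ke^{-L^{1/5}}$. Finally, $(1-1/\tau)^H=o(1)$.

Hence, given any past and any $p$, the next epoch starts in the same segment with probability at most some $\beta=o(1)$. Given its vector, a segment therefore contains at most $1/(1-\beta)$ starts of epochs in expectation. This proves admissibility. It also gives

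$$R(T)\le\frac{1+T/\tau}{1-\beta}\,\mathbb E\,\bar R(p),\tag{6}$$

where $p$ follows the prior and $\bar R(p)$ is the supremum, over initial states, of the expected regret of an epoch. All estimates below allow the initial state to depend on $p$.

Let $N_1\le N_2$ be the last slots of Stages 1 and 2 in the ideal run, set to $H$ if the stage is unfinished. Let $\ell$ be the number of slots before the first change. It is independent of $p$ and the ideal run, and $\mathbb P[\ell=i]\le1/\tau$.

Let $N_3\le H$ be the first slot after which, in the real run, the epoch ends or a detector started in it has fired. We couple the runs so that they agree through slot $\min(\ell,N_3)$. The regret of the epoch is then at most

$$\underbrace{R_{\rm ideal}}_{(a)}+\underbrace{R_{\rm audits}+R_{\text{after }N_3}}_{(b)}+\underbrace{R_{(\ell,N_3]}}_{(c)},\tag{7}$$

where every term except $R_{\rm audits}$ counts working slots only.

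**Term (a).** Put $\epsilon_n=\sqrt{2L/n}$. Generate the samples of Stage 2 in advance, with a long average for every channel and scale. Let $\mathcal G$ be the event that all estimates of round $j$ have error at most $2^{-j}$, and all Stage 2 averages of scale $n$ have error at most $\epsilon_n$. Hoeffding's inequality gives $\mathbb P[\mathcal G^c\mid p]\le\tau^{-3}$. The complement contributes $o(1)$, so we count regret and durations on $\mathcal G$.

*Placement.* No channel among the best $M$ is removed. At termination, every chosen home is better than all channels of empirical rank at least $M+1$ in $\mathcal C$. It is therefore among the best $M$. Termination occurs at the latest when $4\cdot2^{-j}<\delta_3$.

In a sampling slot of round $j\ge2$, the previous estimates of the sensed channels sum to within $2^{2-j}$ of the largest possible sum. The regret of that slot is thus $O(2^{-j})$. Sampling therefore takes $O(L/\delta_3^2)$ slots and costs $O(L/\delta_3)$, which has mean $O(L)$ by (4).

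There are $O(1+\ln(1/\delta_2))$ orders, each taking $O(1/p_{(K)})$ working slots in conditional expectation. The mean of $\ln(1/\delta_2)$ given any one coordinate is bounded. The expected time spent on orders is therefore at most

$$C\sum_k\mathbb E\min(H,1/p_k)=O(L).$$

*Selection.* Let $*$ be the best channel that is not a home, and put $\Delta_k=p_*-p_k$. A slot in which the leader senses $k$ now costs $\Delta_k$.

At scale $n$, let $\mu$ be the best active mean. Then $y\ge\mu-3\epsilon_n$, and the deactivation threshold for $y-x_k$ is at most $2\epsilon_n$. Hence

$$\text{every channel surviving scale }n\text{ has mean at least }\mu-6\epsilon_n.\tag{8}$$

There are three sources of regret.

First, $*$ may be deactivated. For $i\neq *$, the average $x_*$ is independent of the long average of $i$ and stochastically dominates a short average with mean $p_i$. By Lemma 1, $*$ is therefore deactivated at scale $n$ with probability at most $(n/\tau)L^{-10}$, for every $p$. By (8), this requires $\Delta\le6\epsilon_n$ and costs at most $6\epsilon_nH$ afterwards. The expected cost is at most

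$$C\sum_n(n/\tau)L^{-10}\epsilon_n^2H=o(1).$$

The probability of ever deactivating $*$ is also $o(1)$.

Second, while $*$ is active, long samples of $k\ne *$ require $x_k\ge x_*$. This has probability at most $e^{-n\Delta_k^2/2}$. Summing over scales bounds their cost by $\min(H\Delta_k,C\kappa^{-5}/\Delta_k)$. As $\Delta_k$ is a distance between two coordinates, the prior mean of this bound is $O(\kappa^{-5}L)$.

Third, while $*$ is active, (8) bounds the cost of the short samples of $k$ by

$$n_1+CL/\Delta_k.\tag{9}$$

Unless $*$ has rank $M$ and $k$ has rank $M+1$, we have $\Delta_k\ge\delta_3$, and the mean cost is $O(n_1)$. In the remaining case, $\Delta_k=\Delta$. The range $\Delta\le L/\sqrt\tau$ contributes $O(n_1+L\ln L)$, by (9) and the trivial bound $H\Delta$.

For $\Delta>L/\sqrt\tau$, let $n$ be the least scale with $(\sigma(p_*)+2\sqrt\kappa)b_n\le\Delta$. Such a scale exists. Except with probability $Ce^{-4/\kappa}$, all averages of this scale have error at most $\kappa b_n$. If $*$ is active, it then receives the long samples, and

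$$y-x_k\ge(\sigma(p_*)+2\sqrt\kappa-2\kappa)b_n>(1+\sqrt\kappa)(\sigma(y)+\kappa)b_n.$$

So $k$ is deactivated. By (9), the exceptional event contributes $o(1)$ on average.

If the preceding scale $n'$ exists and is at least $\Delta^{-2}$, then $h_{n'}\le\ln(\tau\Delta^2)+\kappa^{-3}$. In all cases, minimality of $n$ yields

$$n\Delta\le n_1+\frac{C\kappa^{-3}}\Delta+\frac{(2\sigma(p_{(M)})^2+C\sqrt\kappa)\ln(\tau\Delta^2)}\Delta.$$

By (5), term (a) has mean at most $(A+o(1))L^2$.

We also need the durations. Any $a$ consecutive slots contain at least $a/2-2N_0$ working slots. By (8), Stage 2 uses only scales up to $C(n_1+L/\delta_2^2)$, and reaching the end of scale $n$ takes $O(n\kappa^{-5})$ working slots. With $\Lambda=L^{1.1}$, we obtain from (4)

$$\mathbb EN_1=O(L^2),\qquad N_2-N_1\le\min(H,\Lambda/\delta_2^2)\ \text{ on }\mathcal G.\tag{10}$$

**Term (b).** Audits occupy at most $N_0(1+H/W)=O(L^{1.51})$ slots.

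After $N_3$, the epoch ends once at most $M-1$ start orders and one alarm have been delivered. In each alarm slot, a flagged follower reaches the leader with probability at least $p_{(K)}/K$, for the current vector $p$. Given the environment, the expected number of working slots after $N_3$ in any one segment is thus at most $\min(H,C/p_{(K)})$. This has prior mean $O(L)$, and at most $1+H/\tau$ segments meet the first $H$ slots in expectation. Term (b) therefore has mean $o(L^2)$.

**Term (c).** This term vanishes unless $\ell<N_3$. The case $\ell<N_0$ costs at most $MHN_0/\tau=O(L/\kappa)$. All probabilities and expectations below are restricted to $N_0\le\ell<N_3$.

Let $p'$ be the new vector. For $d\le2W$, let $\mathcal U_d$ be the event that $N_3\ge\ell+d$ and no second change occurs by slot $\ell+d$. Put $a_i=\ell-N_i$ for $i=1,2$. The *age* of a follower is $a_1$, and that of the leader is $a_2\le a_1$. An SU is *ready for $d$* if its age is at least $4d/\kappa^4$. Define $\psi(a)=\min(1,\sqrt{\Lambda/a})$ for $a>0$, and $\psi(a)=1$ otherwise.

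Condition on $\ell$ and the history through slot $\ell$. Generate subsequent states as if $p'$ lasted forever, which does not alter them on $\mathcal U_d$.

For $d\ge2n_1$, let $n(d)$ be the largest scale with $(1+2\kappa)n(d)\le d$, so that $n(d)=(1-O(\kappa))d$. A ready SU has completed its reference of this scale before the change. Since $\kappa n_1/N_0\to\infty$, it also completes a window of post-change samples by slot $\ell+d-3$, unless $N_3$ comes first. The slots of that window are determined by the history. By Lemma 2, the window does not cause a firing with probability at most $C\sqrt{L/d}$.

For a ready SU we can therefore use the bound $\psi(d)$, which is trivially valid for $d<2n_1$ too. For an SU of age $a$ that is not ready, apply the same argument to $d'=\lfloor\kappa^4a/4\rfloor$. This gives the bound $\psi(a)$, because $d'<2n_1$ implies $a\le\Lambda$.

The windows concern distinct channels and are independent. Consequently,

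$$\mathbb P[\mathcal U_d\mid\text{history}]\le\begin{cases}\psi(d)^M,&\text{if all SUs are ready},\\ \psi(d)\psi(a_2)+\psi(a_1)\psi(a_2),&\text{otherwise}.\end{cases}\tag{11}$$

Summing over the possible values of $\ell$ and using (4) and (10), we obtain

$$\begin{aligned}\mathbb E\psi(a_2)&\le\frac{\mathbb EN_2+2\sqrt{\Lambda H}}\tau=O\Big(\frac{\sqrt{\Lambda H}}\tau\Big),\\ \mathbb E\psi(a_1)\psi(a_2)&\le\frac{\mathbb EN_1+2\sqrt\Lambda\,\mathbb E\sqrt{N_2-N_1}+\Lambda(1+\ln H)}\tau=O\Big(\frac{\Lambda L}\tau\Big).\end{aligned}$$

The second case of (11), averaged and summed over $d\le2W$, thus contributes $O(L^{1.6})$. The first case contributes $O(\Lambda)$ for $M\ge3$ and $O(\Lambda L)$ for $M=2$. At $d=2W$, the mean of the right side of (11) is $O(\Lambda L/\tau)$.

A slot in term (c) that is not covered by these events is of one of two kinds.

- *It comes after $\ell+2W$, with no second change by then.* A complete audit has then been passed under $p'$. Since $K>M$, some channel was not used in (11). It passes the audit independently, with probability $O(L^{-2/5})$ by Lemma 2. The cost is $O(H\cdot L^{-2/5}\Lambda L/\tau)=O(L^{1.71})$.
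- *It lies at or after a second change that occurs by slot $\ell+2W$.* Such a change occurs by slot $N_3$ with probability at most $\tau^{-1}\sum_d\mathbb P[\mathcal U_d]=O(\Lambda L/\tau)$. A complete audit follows within $2W$ slots. Except with probability $N_0/\tau$, it samples a single vector independent of the first audit. The expected remaining duration is therefore $O(W+HL^{-2/5})$, and the cost is again $O(L^{1.71})$.

This proves that term (c) has mean $o(L^2)$ when $M\ge3$.

For $M=2$, it remains to sharpen the case in which both SUs are ready. The delays $d<2n_1$ cost $O(n_1)$, so let $d\ge2n_1$ and write $d=\tau^{1-w}$ and $n=n(d)$. Let $S$ be the occupied pair, $y$ the two references, and $x$ the two post-change window means. If $\theta>0$, use the common windows of Section IV-E.

On $\mathcal U_d$, a working slot $\ell+d$ costs $G_S(p')$, and

$$D(x,y)\in\Gamma:=\{\|z\|_2\le b_n\}\cup\{\|z\|_\infty\le b'_n\}.$$

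This also holds for $\theta=0$, with $b'_n=b_n$. Uniformly in $d$, the area of $\Gamma$ is $(2L/d)(|\Omega_\theta(w)|+o(1))$.

The corresponding set of values of $x$ has area $(\sigma(y_1)\sigma(y_2)+o(1))|\Gamma|$. It is a union of two convex sets of diameter $O(b_n)$ around $y$. Counting its grid points therefore incurs an error $O(nb_n)=o(n^2b_n^2)$. Lemma 2 with $\varphi=g$ now bounds the conditional expected cost by

$$\frac{2L}d\big(|\Omega_\theta(w)|\,\Phi(y)+o(1)\big).$$

By the analysis of term (a), the ideal run settles on a pair other than the best two with probability $o(1)$. The probability that it completes a reference $y$ farther than $\kappa$ from $p_S$ is also $o(1)$. Hence the mean of $\Phi(y)$, restricted to readiness, is at most $B+o(1)$.

Summing over $d$ and substituting $d=\tau^{1-w}$ bounds the mean of term (c) by

$$2BL^2\int_0^1|\Omega_\theta(w)|\,dw+o(L^2)=(c(\theta)B+o(1))L^2.$$

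Together with (6) and (7), this completes the proof. ∎

## V. Lower Bound for All Policies

### A. Challenges

- **Implicit Communication:** The SUs may exchange channels, collide on purpose, or convey information through silence. The bound has to cover all such behavior.
- **Additivity:** Learning and detection must not be charged for the same slots. We charge learning to segments with $\Delta\le1/L$ and detection to the other segments.

### B. Regret Analysis

**Theorem 3:** *Under the assumptions of Theorem 1, uniformly over $T\ge\tau^2$ and $\theta$-admissible policies,*

$$\tau R(T)/T\ge(\gamma-o(1))L^2.$$

*The bound $(A-o(1))L^2$ holds even for a central controller that is told the change times.*

*Proof of Theorem 3:* Put $r=\tau R(T)/T$. We may assume $r\le L^3$. Let $N=\lfloor\tau/L\rfloor$, and let $\nu$ be uniform on $\{2,\dots,T-N\}$.

Run the real process through slot $\nu-1$, and then make a change to a vector $u$ that lasts forever. Let $R_N(u)$ be the expected regret in slots $\nu,\dots,\nu+N-1$. The most recent change at slot $t+d-1$ is at $t$ with probability $\tau^{-1}(1-1/\tau)^{d-1}$. Decomposing (1) accordingly gives

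$$r\ge(1-o(1))(R'+R''),\tag{12}$$

where, for $u$ drawn from the prior,

$$R'=\mathbb E[R_N(u);\Delta(u)\le1/L],\qquad R''=\mathbb E[R_N(u);\Delta(u)>1/L].$$

Fix a small $\eta>0$. Constants may now depend on $\eta$.

**The learning term $R'$.** Consider vectors $u$ with $x=u_{(M+1)}\in[\eta,1-\eta]$ and $\tau^{-1/2}\le\Delta\le1/L$. Let $j$ be the channel of rank $M+1$. Obtain $\tilde u$ by raising $u_j$ by $(1+\eta)\Delta$.

A slot in which $j$ is sensed costs at least $\Delta$ under $u$. A slot in which it is not sensed costs at least $\eta\Delta$ under $\tilde u$. Let $\bar n$ be the expected number of the $N$ slots in which $j$ is sensed under $u$. By the chain rule, the divergence between the two laws of all observations is $\bar nI$, where

$$I=\mathrm{kl}(x,x+(1+\eta)\Delta)=(1+o(1))\frac{(1+\eta)^2\Delta^2}{2\sigma(x)^2}$$

and $\mathrm{kl}$ is the Bernoulli divergence.

The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. Apply it to the event that $j$ is sensed in at least $N/2$ slots. This gives

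$$R_N(u)+\frac{R_N(u)+R_N(\tilde u)}L\ge\Delta\bar n+\frac{\eta\Delta N}{4L}e^{-\bar nI}\ge\frac\Delta I\ln\frac{\eta NI}{4L},$$

where the last step minimizes over $\bar n$.

On each ordering of the coordinates, the map $u\mapsto\tilde u$ is linear with Jacobian of modulus $\eta$. Moreover, $\Delta(\tilde u)\le1/L$. Since $f$ is bounded above and below, the left side integrates to at most $(1+C/L)R'$.

On the right, the logarithm is $\ln(\tau\Delta^2)-O(\ln L)$. Integrating as in (5) and then letting $\eta\to0$ yields

$$R'\ge(A-o(1))L^2.\tag{13}$$

Both (12) and (13) remain valid if changes are announced. This proves the last assertion of the theorem and the case $M\ge3$.

**The detection term $R''$ for $M=2$.** Let $\mathcal F$ consist of $\nu$, the complete history before slot $\nu$, and all random seeds of the policy. It determines $p=p(\nu-1)$, which follows the prior. Let $S$ be the best pair under $p$. Write $P_u$ for the law of the future given $\mathcal F$, when the vector equals $u$ from slot $\nu$ on.

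Let $\mathcal V_d$ be the event that the set of sensed channels differs from $S$ in one of the slots $\nu,\dots,\nu+d-1$. Let $\mathcal V_d^+$ be the event that this happens or that a message is sent in one of these slots. The next lemma shows that, up to a constant factor, the first such step is triggered by the observations of a single SU.

**Lemma 3:** *Given $\mathcal F$, there are events $\mathcal E_1$ and $\mathcal E_2$, each determined by at most $d$ specified states of channels in $S$, such that*

$$\mathcal V_d^+\subseteq\mathcal E_1^c\cup\mathcal E_2^c\qquad\text{and}\qquad P_p(\mathcal E_1^c\cup\mathcal E_2^c)\le\tfrac32P_p(\mathcal V_d^+).$$

*Proof:* The *move* of an SU in a slot is either "send a message" or the channel it senses if nobody sends one. We build a deterministic schedule that assigns the two channels of $S$ to the two SUs in each slot.

Suppose that $i$ slots have been scheduled. Simulate SU $m$ with the states of its scheduled channels, an ACK whenever that channel is idle, and no messages. Let $\mathcal E_m(i)$ be the event that its first $i$ moves follow the schedule. The two simulations use disjoint sets of states. Given $\mathcal E_1(i)\cap\mathcal E_2(i)$, their next moves are therefore independent under $P_p$, and they coincide with the real moves.

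Let $\alpha\ge\alpha'$ be the conditional probabilities of the two assignments of $S$. Schedule the more likely one, or either one if the conditioning event is null. Independence and the Cauchy–Schwarz inequality give $\sqrt\alpha+\sqrt{\alpha'}\le1$. Hence $1-\alpha-\alpha'\ge2\alpha'$, and

$$1-\alpha\le\tfrac32(1-\alpha-\alpha').$$

The left side is the conditional probability of leaving the schedule in this slot. The expression in parentheses is the conditional probability of leaving it in a way that causes $\mathcal V_d^+$. Multiply by $P_p(\mathcal E_1(i)\cap\mathcal E_2(i))$, sum over $0\le i<d$, and take $\mathcal E_m=\mathcal E_m(d)$. ∎

We return to Theorem 3. Let $d=\tau^{1-w}$ be an integer with $w\in[\eta,1-\eta]$. In the real process, slots $\nu,\dots,\nu+d-1$ have expected regret at most $2dL^3/\tau$ and contain at most $2d\tau^{\theta-1}$ messages in expectation. Independently of $\mathcal F$, they contain no change with probability at least $1/2$. In that case $\mathcal V_d$ costs at least $\Delta(p)$. Therefore

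$$\mathbb E[\Delta(p)P_p(\mathcal V_d)]\le4L^3\tau^{-w},\qquad\mathbb E[\Delta(p)P_p(\mathcal V_d^+)]\le4(L^3+\tau^\theta)\tau^{-w}.$$

By (4) and Markov's inequality, all histories outside a set of probability $o(1)$ satisfy

$$\delta_2(p)>2/L,\qquad P_p(\mathcal V_d)\le\tau^{\eta-w},\qquad P_p(\mathcal V_d^+)\le\tau^{\eta+\theta-w}.\tag{14}$$

The error is uniform in $d$. For $\theta=\infty$, the last inequality is void and is not needed.

Fix such a history with $p_S\in[\eta,1-\eta]^2$. Parametrize the new idle probabilities on $S$ by

$$u_k=p_k+\sigma(p_k)z_k\sqrt{2L/d},\qquad z\in[-1,1]^2.$$

Under $P_u$, the log-likelihood ratio against $P_p$ of one state of channel $k$ has mean $(z_k^2+o(1))L/d$ and variance $O(L/d)$. Suppose that an event $E$ is determined by at most $2d$ specified states in $S$, whose log-likelihood ratio has total mean $I$. Chebyshev's inequality gives

$$P_u(E)\le e^{I+\eta L/2}P_p(E)+O(1/L).\tag{15}$$

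We claim that $P_u(\mathcal V_d)=o(1)$ uniformly over $z\in\Omega_\theta(w-2\eta)$.

- *The disc.* Until $\mathcal V_d$ occurs, only channels in $S$ are observed. So $\mathcal V_d$ is determined by their $2d$ states, for which $I\le(w-2\eta+o(1))L$. The claim follows from (14) and (15).
- *The square.* Each event $\mathcal E_m^c$ in Lemma 3 involves at most $d$ states, for which $I\le(w-\theta-2\eta+o(1))L$. Lemma 3, (14) and (15) give $P_u(\mathcal E_m^c)=o(1)$. The claim follows because $\mathcal V_d\subseteq\mathcal V_d^+$.

For these $z$, slot $\nu+d-1$ costs at least $(1-o(1))G_S(u)$ in expectation. We now integrate over $u$.

By (14), the two coordinates of $u_S$ differ by more than $1/L$. Given $u_S$, the event $\Delta(u)\le1/L$ thus has probability $O(1/L)$. Averaging $G_S(u)$ over the other coordinates, with this event excluded, gives $g(p_S)+o(1)$. The density of $z$ is $(1+o(1))(2L/d)\prod_{k\in S}\sigma(p_k)f(p_k)$.

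After averaging over histories, this slot contributes to $R''$ at least

$$\frac{2L}d\big(B_\eta|\Omega_\theta(w-2\eta)|-o(1)\big),$$

where $B_\eta$ is the expectation defining $B$, restricted to $p_S\in[\eta,1-\eta]^2$. Summing over $d$ gives

$$R''\ge2B_\eta L^2\int_\eta^{1-\eta}|\Omega_\theta(w-2\eta)|\,dw-o(L^2).$$

Letting $\eta\to0$ yields $R''\ge(c(\theta)B-o(1))L^2$. Together with (12) and (13), this proves Theorem 3, and hence Theorem 1. ∎

## VI. Numerical Results

We evaluate the constants for the uniform density used in the experiments of [1]. A beta integral gives

$$A=\frac{M(K-M)}{2(K+1)}.$$

For $M=2$ and $K=3$, the pair $(p_{(1)},p_{(2)})=(x,y)$ has density $6y$ on $y<x$, and $g(x,y)=(1-y)^2/2$. Thus $A=1/4$ and

$$B=\frac{9\pi^2}{4096}+\frac3{700}\approx0.02597.$$

TABLE I. OPTIMAL COEFFICIENT OF $\ln^2\tau$ FOR $M=2$, $K=3$

| Messages per segment | $c(\theta)$ | $\gamma$ |
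|---|---|---|
| None | 4 | 0.354 |
| $\tau^{0.1}$ | 3.527 | 0.342 |
| $\tau^{0.25}$ | 3.228 | 0.334 |
| $\tau^{0.5}$ or unlimited | $\pi$ | 0.332 |

These are limiting values computed from (3), not simulation results. The parameters of ACD were chosen for the proof, and its error bounds vanish slowly.

## VII. Conclusions

We determined the leading term of the optimal regret of multi-SU spectrum access under rare, independent redraws of all Bernoulli channels. With three or more SUs, neither a control channel nor knowledge of the change times improves this term. With two SUs, the absence of a control channel multiplies the detection part by $4/\pi$, and the loss disappears exactly when the signaling exponent reaches $1/2$. The results assume fixed $K$ and $M$, a known change rate, indexed SUs and perfect sensing. Markovian channel states and changes that affect only some channels are not covered.
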